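# Optimal Integer Delay Budget Assignment with Multiple Nested Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay budget of a component is the amount by which it may be slowed down while the design still meets its timing constraint. Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh proved that the total budget in a directed acyclic graph can be maximized in polynomial time when time is counted in cycles of a single clock. A recent theorem of Zambelli covers one additional, slower clock. We consider designs in which every node starts and finishes on ticks of its own clock.

Suppose that $K$ nodes have a period greater than 1, and that these periods take $k$ values, each dividing the next. We prove that an optimal assignment, with weights and bounds on the budgets, can be found with $(2K/k)^{O(k)}$ minimum-cost flow computations. The problem is therefore polynomial for every fixed $k$, with all data in binary. Under the Exponential Time Hypothesis, the exponent must grow linearly with $k$, even for unit weights. Divisibility cannot simply be dropped: the weighted problem is NP-hard with only two periods greater than 1. For arbitrary periods and no upper bounds on the budgets, we give a fully polynomial approximation scheme.

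## 1 Introduction

A design flow divides the time available along each path among the components of the design. A component that receives more time than it needs can be replaced by a smaller or less power-hungry one. Since synchronous components work in whole clock cycles, the division has to be discrete.

Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh [1] showed that with one clock this discreteness costs nothing. Their main theorem (Theorem 5 of [1]) turns an optimal solution of the linear programming (LP) relaxation into an integer solution of the same value in polynomial time. They also allow weights and bounds on the budgets.

Many designs have several clocks, usually obtained by dividing a base clock. A component can then start and finish only at multiples of its own period, and the LP value need not be attainable. In Table 1, nodes 1 and 2 both feed node 3, and the timing constraint is 11. The clock of node 3 halves the optimal total budget.

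| Node | Delay | Period | Budget, periods ignored | Budget, periods respected |
|---|---|---|---|---|
| 1 | 1 | 1 | 6 | 3 |
| 2 | 1 | 1 | 6 | 3 |
| 3 | 4 | 4 | 0 | 0 |
| Total | | | 12 | 6 |

Table 1: Optimal Budgets with and without Clock Constraints.

Earlier work related to this problem falls into the following groups.

- **One time grid.** The zero-slack algorithm [2] is the classical heuristic. The exact problem of [1] is the dual of a minimum-cost flow problem [3], as is Fulkerson's project cost problem [4]. Concave gains can also be handled in polynomial time [5, 6]. For polynomially bounded data, minimum-cost flow takes almost-linear time [7] and, by recent work of Wice, near-linear expected time [8].

- **Two time grids.** Conforti, Di Summa, Eisenbrand and Wolsey [9] studied difference constraints in which some variables are integer and the others are continuous. Zambelli [10] recently proved that linear optimization over such systems is strongly polynomial. He minimizes the value function of the integer variables by submodular minimization, evaluates it by minimum-cost flow, and bounds the search by a proximity theorem. After scaling, this solves budgeting with the base clock and one slower clock. It is the closest earlier result.

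- **Arbitrary grids.** General periods lead to integer programs with two variables per monotone inequality. Bounded programs of this kind can be solved in pseudo-polynomial time [11], which here means time polynomial in the numerical value of the timing constraint. Such programs are NP-hard in general [12].

- **Divisible periods.** In a mixing set, each integer variable is tied to one common continuous variable. Optimization is polynomial if the coefficients form a divisibility chain of any length [13, 14], and NP-hard for arbitrary coefficients [15]. These algorithms depend on the star shape of the constraints.

In this paper, we extend the polynomial solvability theorem of [1] to any fixed number $k$ of nested slower clocks, on every directed acyclic graph. The theorem of [1] is the case $k=0$, and [10] gives $k=1$. To our knowledge, polynomial solvability was not known for any $k\ge2$. With $K$ nodes on the slower clocks, our algorithm uses $(2K/k)^{O(k)}$ flow computations, which is $2^{O(K)}$ for every $k$ (Theorem 3). It also accepts groups of clocks whose periods are in small rational ratios.

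The algorithm applies the value-function method of [10] recursively. Its new ingredient is a sharp proximity theorem for nested grids (Theorem 1). Classical proximity bounds multiply a subdeterminant by the number of variables [16], or by the number of integer variables [17]. Our bound charges each variable only its own period, and this is what gives the stated dependence on $K$ and $k$.

We then determine how far the theorem can be extended. In contrast to mixing sets, budgeting with an unbounded number of nested clocks is NP-hard, even for the unit weights of [1]. Under the Exponential Time Hypothesis, both exponents $O(k)$ and $O(K)$ are optimal up to constant factors (Theorem 4). With binary weights, two slower clocks that are not nested already make the problem NP-hard (Theorem 5). If the budgets have no upper bounds, arbitrary periods still admit a fully polynomial approximation scheme (Theorem 6).

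Section 2 formulates the problem. Section 3 develops a re-assignment that respects the clocks and proves the proximity theorem. Section 4 gives the algorithm. Section 5 treats unboundedly many clocks and unrelated clocks. Section 6 applies the algorithm to pipelined datapaths, and Section 7 lists open questions.

## 2 Formulation of the Multi-Clock Delay Budgeting Problem

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes, and let $T$ be the timing constraint. Node $v$ has a delay $d_v$, a weight $w_v$, budget bounds $l_v\le u_v$, and a clock period $q_v\ge1$. All data are nonnegative integers in binary, except that $u_v=\infty$ is allowed. The variables are the start time $s_v$, the output arrival time $a_v$ and the budget $b_v$.

**Multi-Clock Delay Budgeting:**

$$\max \sum_{v\in V} w_vb_v \tag{1}$$

$$a_v=s_v+d_v+b_v,\qquad l_v\le b_v\le u_v\qquad \forall v\in V \tag{2}$$

$$a_v\le s_{v'}\qquad \forall (v,v')\in E \tag{3}$$

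$$s_v\ge0,\qquad a_v\le T\qquad \forall v\in V \tag{4}$$

$$s_v,\ a_v\in q_v\mathbb Z\qquad \forall v\in V. \tag{5}$$

A solution of (2)–(5) is a *feasible schedule*. If every $q_v$ is 1, this is the weighted and bounded problem of [1], with the inputs of the graph available at time 0. A node is *clocked* if $q_v>1$, and $K$ denotes the number of clocked nodes.

**Nested Periods and Tiers:** The periods are *nested* if, of any two, one divides the other. More generally, a *tier structure with spread $L$* consists of integers $1<P_1<\dots<P_k$, each dividing the next, and a partition of the clocked nodes into nonempty tiers $1,\dots,k$. Each node $v$ in tier $j$ must satisfy

$$q_v\mid P_j\qquad\text{and}\qquad P_j\le Lq_v .$$

For nested periods, we take the distinct periods greater than 1 as the $P_j$, and $L=1$. Otherwise the tier structure is part of the input. For example, the periods $20,30,40,1200,1800$ form two tiers with $P_1=120$, $P_2=3600$ and $L=6$.

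It is convenient to move all constraints other than (5) into the objective. We write $t_+=\max(t,0)$.

**Timing System:** A timing system has *events* $0,1,\dots,N$, a period $q_i$ for each event $i\ge1$, and a list of *arcs*. An arc $e=(i,j)$ has an integer offset $c_e$ and a nonnegative integer weight $\omega_e$. The cost of an integer vector $x$ with $x_0=0$ is

$$F(x)=\sum_{e=(i,j)}\omega_e\,(x_i+c_e-x_j)_+ . \tag{6}$$

The vector $x$ is *clocked* if $x_i\in q_i\mathbb Z$ for all $i\ge1$. A *clocked optimum* minimizes $F$ over clocked vectors, and a *relaxed optimum* minimizes $F$ over all integer vectors. Both exist, because $F$ takes nonnegative integer values. Clocked events and their tiers are defined as for nodes.

**Lemma 1** *Problem (1)–(5) reduces in linear time to finding a clocked optimum of a timing system with $N=2n$ and $O(n+|E|)$ arcs. Each node $v$ gives two events of period $q_v$.*

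**Proof:** Replace $u_v$ by $\min(u_v,T)$. This does not change the feasible schedules. Take $s_v$ and $a_v$ as events, and eliminate $b_v$ by (2). Every inequality in (2)–(4) then has the form $x_i+c\le x_j$. Represent it by an arc of weight $W=1+\sum_vw_vu_v$. For each $v$, also add the term $w_v(s_v+d_v+u_v-a_v)_+$.

A feasible schedule costs $\sum_vw_v(u_v-b_v)<W$. Any other clocked vector violates an inequality by at least 1, so it costs at least $W$. Hence a clocked optimum either is an optimal schedule or proves infeasibility. ∎

The next lemma is the standard flow duality that underlies [3, 4].

**Lemma 2** *A relaxed optimum $x$ with $|x_i|\le N\max_e|c_e|$ for all $i$ can be found by one minimum-cost flow computation and one shortest path computation.*

**Proof:** We have $F(x)=\max_{0\le\xi\le\omega}\sum_{e=(i,j)}\xi_e(x_i+c_e-x_j)$. By LP duality, the minimum of $F$ over real vectors equals the maximum of $\sum_ec_e\xi_e$ over circulations $0\le\xi\le\omega$.

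Let $\xi$ be an optimal circulation. The minimizers of $F$ are the vectors that satisfy $x_i+c_e\le x_j$ whenever $\xi_e<\omega_e$, and $x_i+c_e\ge x_j$ whenever $\xi_e>0$. Shortest path distances, shifted so that $x_0=0$, give an integer solution of these difference constraints within the stated bound. ∎

We call the procedure of Lemma 2 a *flow computation*. It takes strongly polynomial time [18].

**Fixing an Event:** To fix $x_i$ at an integer $y$, we substitute $x_0+y$ for $x_i$ in (6). The result is a timing system with one event fewer.

## 3 Delay Budget Re-assignment on Clock Grids

The rounding in [1] shifts the arrival times of a set of nodes by a common amount. With several clocks, a common shift must be a multiple of every period involved. We therefore let different events move by different amounts.

**Re-assignment:** Let $x$ and $z$ be integer vectors with $x_0=z_0=0$. Let $\varphi:\mathbb Z\to\mathbb Z$ satisfy $\varphi(0)=0$ and $\varphi(t+1)-\varphi(t)\in\{0,1\}$ for all $t$. Put $\eta_i=\varphi(z_i-x_i)$. The *$\varphi$-re-assignment* replaces the pair $(x,z)$ by $(x+\eta,\,z-\eta)$.

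The following exchange inequality is familiar from discrete convex analysis [19].

**Lemma 3** *Every $\varphi$-re-assignment satisfies $F(x+\eta)+F(z-\eta)\le F(x)+F(z)$.*

**Proof:** Consider an arc $e=(i,j)$ and the convex function $\psi(t)=\omega_e(t+c_e)_+$. Put

$$t=x_i-x_j,\qquad \Delta=(z_i-x_i)-(z_j-x_j),\qquad \theta=\eta_i-\eta_j.$$

The increments of $\varphi$ are 0 or 1, so $\theta$ lies between $0$ and $\Delta$. By convexity,

$$\psi(t+\theta)+\psi(t+\Delta-\theta)\le\psi(t)+\psi(t+\Delta).$$

Summing over all arcs proves the lemma. ∎

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The choice $\varphi(t)=t_+$ gives the following.

**Corollary 1** *$F$ is submodular: $F(x\vee z)+F(x\wedge z)\le F(x)+F(z)$.*

To keep $z-\eta$ clocked, $\varphi$ must take suitably divisible values at prescribed points. We now construct such functions.

**Marked Interval:** A marked interval is a set $\{0,\dots,\ell\}$ with a finite list of *marks*. A mark has a position in the interval and a positive integer modulus. Positions may coincide, and the moduli are nested. The *surplus* of the interval is

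$$C=\ell-\sum_{\text{marks}}(\text{modulus}-1).$$

**Staircase:** A staircase on a marked interval is a function $\varphi$ with $\varphi(0)=0$ and increments in $\{0,1\}$, whose value at each mark is a multiple of the modulus of that mark. Its *height* is $\varphi(\ell)$.

**Lemma 4** *Consider a marked interval with surplus $C$.*

*(a) If an integer $h$ is a multiple of every modulus and $0\le h\le C_+$, there is a staircase of height $h$.*

*(b) If $C\ge1$, there is a staircase of positive height.*

**Proof:** We use induction on the number of marks. Without marks, $C=\ell$. The function $\min(t,h)$ then proves (a), and the function $t$ proves (b).

Otherwise, choose a mark of largest modulus $p$, remove it, and cut the interval at its position. Any other marks at that position go to the left part. Translate the right part so that it starts at 0. The surpluses $C_1$ and $C_2$ of the left and right parts satisfy

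$$C_1+C_2=C+p-1. \tag{7}$$

Every remaining modulus divides $p$. Hence a left staircase whose height is a multiple of $p$, continued by any right staircase, is a staircase on the whole interval. The heights add.

For (a), the case $h=0$ is trivial, so assume $0<h\le C$. For $i=1,2$, let $H_i$ be the largest multiple of $p$ not exceeding $(C_i)_+$. By (7),

$$H_1+H_2\ge C_1+C_2-2(p-1)=C-(p-1)>h-p .$$

Both $H_1+H_2$ and $h$ are multiples of $p$, so $H_1+H_2\ge h$. Put $h_1=\min(h,H_1)$ and $h_2=h-h_1$. These are multiples of $p$ with $0\le h_i\le H_i$. By induction, the two parts have staircases of heights $h_1$ and $h_2$, and we join them.

For (b), suppose first that $C_2\ge1$. Use the zero staircase on the left and, by induction, a staircase of positive height on the right. If instead $C_2\le0$, then (7) gives $C_1\ge p$. By (a), the left part has a staircase of height $p$. Continue it by the zero staircase on the right. ∎

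**Theorem 1** *Suppose that a timing system has a tier structure with $n_j$ events in tier $j$, and let*

$$D=\sum_{j=1}^k n_j(P_j-1).$$

*For every relaxed optimum $x$, there is a clocked optimum $z$ with $|z_i-x_i|\le D$ for all $i$. For nested periods, $D=\sum_i(q_i-1)$, and this bound is attained for every list of nested periods.*

**Proof:** Among the clocked optima, choose $z$ with the least $\sum_i|z_i-x_i|$. Put $\delta=z-x$, and suppose that $\ell=\max_i\delta_i>D$.

On $\{0,\dots,\ell\}$, place a mark for every clocked event $i$ with $\delta_i\ge0$. Its position is $\delta_i$, and its modulus is $P_j$, where $j$ is the tier of $i$. The surplus is at least $\ell-D\ge1$, so Lemma 4(b) gives a staircase $\varphi$ of positive height. Extend $\varphi$ by $0$ below $0$ and by $\varphi(\ell)$ above $\ell$, and apply the $\varphi$-re-assignment to $(x,z)$.

For an event $i$ in tier $j$, the shift $\eta_i$ is a multiple of $P_j$, and hence of $q_i$. So $z-\eta$ is clocked. Since $F(x+\eta)\ge F(x)$, Lemma 3 gives $F(z-\eta)\le F(z)$. Thus $z-\eta$ is a clocked optimum. But $0\le\eta_i\le(\delta_i)_+$ for all $i$, and $\eta\ne0$, so $z-\eta$ is strictly closer to $x$. This contradicts the choice of $z$.

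If $\min_i\delta_i<-D$, construct the staircase for $-\delta$ and re-assign with the function $t\mapsto-\varphi(-t)$. The same contradiction follows.

To see that the bound is attained, take nested periods $q_1,\dots,q_N$ and

$$F(x)=(x_N+D)_+ +(D+1)\sum_{i=1}^N(x_{i-1}+1-q_i-x_i)_+ .$$

The vector $x_i=\sum_{h\le i}(1-q_h)$ has cost 0, so every relaxed optimum has $x_N\le-D$. The zero vector is clocked and has cost $D$, so every clocked optimum $z$ satisfies $z_i\ge z_{i-1}+1-q_i$ for all $i$. Since $z_0=0$ and $q_i\mid z_i$, induction gives $z_i\ge0$. Hence $z_N-x_N\ge D$. ∎

## 4 Optimal Solution to the Multi-Clock Delay Budgeting Problem

By Theorem 1, each event in the slowest tier has few candidate times near a relaxed optimum. The candidates can be combined in exponentially many ways, but the best combination can be found by submodular minimization.

**Value Function:** Let $y$ assign to each event $i$ of the highest tier a multiple of $q_i$. We define $g(y)$ as the least cost of a clocked vector that agrees with $y$.

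The next lemma is an instance of Topkis's observation that partial minimization preserves submodularity [20].

**Lemma 5** *The function $g$ is submodular.*

**Proof:** Let $x$ and $x'$ be clocked vectors attaining $g(y)$ and $g(y')$. The vectors $x\vee x'$ and $x\wedge x'$ are clocked, and they agree with $y\vee y'$ and $y\wedge y'$, respectively. Corollary 1 gives $g(y\vee y')+g(y\wedge y')\le g(y)+g(y')$. ∎

We use the following published result.

**Lemma 6** (Schrijver [21]) *There is an absolute constant $c\ge1$ with the following property. Let $Y_1,\dots,Y_r$ be nonempty sorted lists of distinct integers, and let $S=\sum_i(|Y_i|-1)$. A submodular function on $Y_1\times\dots\times Y_r$ can be minimized by a strongly polynomial algorithm that uses at most $(S+2)^c$ evaluations and arithmetic operations, apart from writing down the query points.*

This is submodular minimization over a ring family on $S$ elements. A point $y$ corresponds to the set $\{(i,t):t\in Y_i,\ \min Y_i<t\le y_i\}$.

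**Algorithm BUDGET($j$):** The input is a timing system whose clocked events form tiers $1,\dots,j$.

1. Find a relaxed optimum $x$ by a flow computation. If $j=0$, return $x$.
2. Let $D_j=\sum_{h\le j}n_h(P_h-1)$. For each event $i$ in tier $j$, form the list $Y_i=q_i\mathbb Z\cap[x_i-D_j,\ x_i+D_j]$.
3. Minimize $g$ over $\prod_iY_i$ by Lemma 6. To evaluate $g(y)$, fix the events of tier $j$ at $y$ and call BUDGET($j-1$).
4. Return the minimizer $y$ together with the vector that BUDGET($j-1$) finds for it.

**Lemma 7** *BUDGET($j$) returns a clocked optimum.*

**Proof:** For $j=0$, every integer vector is clocked. For $j\ge1$, fixing tier $j$ leaves a timing system with tiers $1,\dots,j-1$. By induction, every evaluation of $g$ is exact. By Theorem 1, some clocked optimum has its tier-$j$ coordinates in $\prod_iY_i$. So the lists are nonempty, and the minimum of $g$ over their product is the optimal cost. By Lemmas 5 and 6, Step 3 finds this minimum. ∎

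**Theorem 2** *Suppose that a timing system has $K'$ clocked events, in $k\ge1$ tiers with spread $L$. A clocked optimum can be found with $(2LK'/k)^{O(k)}$ flow computations, each on a system with no more events and arcs than the input. The number of other arithmetic operations is at most $(2LK'/k)^{O(k)}$ times the number of events and arcs. All flow computations have data of polynomial length.*

**Proof:** Correctness is Lemma 7. To count the calls, define

$$R_j=\sum_{h\le j}n_h2^{h-j}.$$

Then $R_j\ge n_j\ge1$ and $\sum_jR_j\le2K'$. Since $P_h\le2^{h-j}P_j$ for $h\le j$, we have $D_j\le R_jP_j$. Each list at level $j$ therefore satisfies

$$|Y_i|-1\le 2D_j/q_i\le2LR_j .$$

Thus $S\le2LR_j^2$ in Lemma 6. Enlarge $c$ to cover the call in Step 4. A call at level $j$ then makes at most

$$B_j=(4LR_j^2)^c$$

calls at level $j-1$.

Let $t_j$ be the largest number of flow computations made by a call at level $j$, including its recursive calls. We have $t_0=1$ and $t_j\le1+B_jt_{j-1}$. As $B_j\ge2$, this gives $t_j+1\le B_j(t_{j-1}+1)$. By the inequality of arithmetic and geometric means,

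$$t_k\le2\prod_{j=1}^kB_j\le2(4L)^{ck}\Big(\frac{2K'}{k}\Big)^{2ck}.$$

Since $K'\ge k$, this is $(2LK'/k)^{O(k)}$.

Outside its flow computation and its recursive calls, a call at level $j$ uses $O(B_j)$ operations per event and arc. There are at most $\prod_{h>j}B_h$ such calls. Summing over $j$ gives $O(\prod_jB_j)$ operations per event and arc.

Finally, suppose that the offsets in one call have absolute value at most $c_{\max}$. By Lemma 2, the offsets passed to the next level have absolute value at most $(2N+1)c_{\max}+2D_k$. The depth is $k\le N$, so their length stays polynomial. The weights do not change. ∎

We can now state the main result. Integer division, which is needed to locate a clock tick, counts as an arithmetic operation.

**Theorem 3** *Consider problem (1)–(5) with $K$ clocked nodes, in $k\ge1$ tiers with spread $L$. One can find an optimal schedule, or establish infeasibility, in the time of $(2LK/k)^{O(k)}$ flow computations on graphs with $O(n)$ nodes and $O(n+|E|)$ arcs. In particular:*

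- *For every fixed number of nested periods, the problem is solvable in strongly polynomial time.*
- *For every fixed number of tiers with polynomially bounded spread, it is solvable in polynomial time.*
- *For any number of nested periods, it is solvable in the time of $2^{O(K)}$ flow computations.*

**Proof:** Apply Lemma 1 and then Theorem 2 with $K'=2K$. For nested periods, $L=1$. The last statement follows from $k\le K$ and $(K/k)^k\le e^{K/e}$. ∎

## 5 Extension to General Clock Periods

Theorem 3 gives polynomial time when the periods are nested and few. We show that neither assumption can simply be removed, and then give an approximation scheme that needs neither.

### 5.1 Reduction from Partition

We first prove a converse of Lemma 1 that needs no large weights and no budget bounds.

**Lemma 8** *Let a timing system with no arc at event 0 be given, together with an integer $U\ge0$. In polynomial time, one can construct an instance of (1)–(5) and an integer $\Gamma$ such that:*

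*(a) Every feasible schedule has value at most $\Gamma-F(x)$ for some clocked vector $x$.*

*(b) For every clocked vector $x$ with $\max_i|x_i|\le U$, some feasible schedule has value $\Gamma-F(x)$.*

*The instance has $O(1)$ nodes and edges per event and arc, positive delays, and $l_v=0$, $u_v=\infty$ for all $v$. It has one node of period $q_i$ for each event $i\ge1$, and all other periods are 1. If all arc weights are 1, then all node weights are 1.*

**Proof:** Let $Q$ be the least common multiple of the periods. Let $\sigma$ be the least multiple of $Q$ that is at least $U+2\max_e|c_e|+2$, and put $T=\sigma+U+Q+1$. Unless stated otherwise, a node has delay 1 and period 1.

For each event $i\ge1$, create a node $X_i$ of period and delay $q_i$, with one private predecessor and one private successor. These three nodes have weight 1, and their budgets sum to at most $T-q_i-2$. Let $y_i$ denote the start time of $X_i$.

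For each arc $e=(i,j)$, put $\alpha=|c_e|+1$ and $\beta=\alpha+c_e$. Create the following eight nodes, each of weight $\omega_e$:

- a node $B$ of delay $\alpha$, with an edge to $X_i$;
- a node $B'$ of delay $\beta$, with an edge to $X_j$;
- three sources, each with edges to $B$ and $B'$;
- two sinks fed by $X_i$, and one sink fed by $X_j$.

In a feasible schedule, let $\tau$ be the latest output arrival time of the three sources. Then

$$\tau\le\min(y_i-\alpha,\ y_j-\beta)=y_i-\alpha-(y_i+c_e-y_j)_+ . \tag{8}$$

The eight budgets sum to at most

$$3(\tau-1)+(y_i-\tau-\alpha)+(y_j-\tau-\beta)+2(T-y_i-q_i-1)+(T-y_j-q_j-1).$$

By (8), this is at most $\Gamma_e-(y_i+c_e-y_j)_+$, where $\Gamma_e=3T-2\alpha-\beta-2q_i-q_j-6$. Put

$$\Gamma=\sum_i(T-q_i-2)+\sum_e\omega_e\Gamma_e .$$

The vector $y$ is clocked, so (a) holds.

For (b), start $X_i$ at $y_i=x_i+\sigma$ and give it budget 0. No arc meets event 0, so $F(y)=F(x)$. For each arc, let all three sources finish at the time given by the right side of (8). Let every source of the graph start at 0 and every sink finish at $T$. Let the private neighbours, the nodes $B,B'$ and the sinks use all the time available to them. The choices of $\sigma$ and $T$ make all budgets nonnegative, and every bound above holds with equality. ∎

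**Partition:** Given positive integers $\pi_1,\dots,\pi_r$ with $r\ge2$, decide whether $\sum_j\varepsilon_j\pi_j=0$ for some signs $\varepsilon_j\in\{-1,1\}$. We write $\Pi=\sum_j\pi_j$.

Partition is NP-complete [22]. The Exponential Time Hypothesis (ETH) implies that, for some $\lambda>0$, instances with $r$ numbers of $O(r)$ bits cannot be solved in time $O(2^{\lambda r})$. This follows from the sparsification lemma [23] and the textbook reduction from 3-SAT, in which both the number of items and their length are linear in the number of variables and clauses.

**Ladder:** A ladder consists of positive integers $h_1,\dots,h_{r+1}$ with $h_1\ge2\Pi$, and sets $Z_1,\dots,Z_r\subseteq\mathbb Z$, such that for each $j\le r$:

- (A) Distinct points of $Z_j$ are at least $2h_j$ apart.
- (B) Every closed interval of length $h_{j+1}$ contains two points of $Z_j$ that are exactly $2h_j$ apart.

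For integers $y_1,\dots,y_r$, with $y_0$ standing for $y_r$, define

$$\Phi(y)=\sum_{j=1}^r\Big[\operatorname{dist}(y_{j-1},Z_j)+\operatorname{dist}(y_j,Z_j+h_j)+2\big(|y_j-y_{j-1}|-\pi_j\big)_+\Big]. \tag{9}$$

**Lemma 9** *For any ladder, $\min\Phi\le\sum_{j\le r}(h_j-\pi_j)$ if and only if the Partition instance has a solution. In that case, the bound is met with all $y_j$, and all points of the sets $Z_j$ used for the distances, in $[0,h_{r+1}]$.*

**Proof:** By (A), the sets $Z_j$ and $Z_j+h_j$ are at distance at least $h_j$. Put $t=|y_j-y_{j-1}|$. By the triangle inequality, the $j$th term of (9) is at least

$$h_j-t+2(t-\pi_j)_+=h_j-\pi_j+|t-\pi_j| .$$

So the bound in the lemma forces $y_j-y_{j-1}=\pm\pi_j$ for every $j$. Since $y_0=y_r$, these signs solve the Partition instance.

Conversely, let $\varepsilon$ be a solution. Start with $J_{r+1}=[0,h_{r+1}]$. For $j=r,\dots,1$, use (B) to find points $z$ and $z+2h_j$ of $Z_j$ in $J_{j+1}$. Put $J_j=[z,z+h_j]$ if $\varepsilon_j=1$, and $J_j=[z+h_j,z+2h_j]$ otherwise. Traversed in direction $\varepsilon_j$, the interval $J_j$ begins in $Z_j$ and ends in $Z_j+h_j$.

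Let $y_0=\min J_1+\Pi$ and $y_j=y_{j-1}+\varepsilon_j\pi_j$. Then $y_r=y_0$, and all these points lie in $J_1$, which is contained in every $J_j$. In direction $\varepsilon_j$, we meet the beginning of $J_j$, then $y_{j-1}$, then $y_j$, and then the end of $J_j$. Hence the $j$th term of (9) is at most $h_j-\pi_j$. ∎

In both reductions below, $y_1,\dots,y_r$ are events of period 1. The last term of each bracket in (9) is represented by four arcs of weight 1, since $(|t|-\pi_j)_+=(t-\pi_j)_+ +(-t-\pi_j)_+$. It remains to represent the distances.

### 5.2 Many Nested Periods

**Lemma 10** *For every odd $\rho\ge1$ and all integers $h\ge1$ and $t$,*

$$\sum_{i=0}^{\rho-1}\operatorname{dist}(t+2ih,\ 2\rho h\mathbb Z)=\operatorname{dist}(t,\ 2h\mathbb Z)+\tfrac12h(\rho^2-1).$$

**Proof:** Both sides have period $2h$ in $t$, so assume $|t|\le h$. Each summand depends only on $i$ modulo $\rho$, so we may sum over $|i|\le(\rho-1)/2$. Then $|t+2ih|\le\rho h$, and the summand equals $|t+2ih|$. The term $i=0$ is $|t|$. For $i\ge1$, the terms $i$ and $-i$ add up to $4ih$. Summing gives the identity. ∎

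**Theorem 4** *Restrict problem (1)–(5) to nested periods, unit weights, and $l_v=0$, $u_v=\infty$ for all $v$. Let $I$ denote the input length.*

*(a) The problem is NP-hard.*

*(b) Under ETH, it cannot be solved in time $2^{o(K)}I^{O(1)}$.*

*(c) Under ETH, there is a constant $\gamma>0$ such that, for every fixed $k\ge1/\gamma$, instances with at most $k$ distinct periods greater than 1 cannot be solved in time $O(I^{\gamma k})$.*

**Proof:** Take a Partition instance and an integer $k$ with $1\le k\le r$. Put $h_j=5^j\Pi$ for all $j\ge1$, and $Z_j=2h_j\mathbb Z$. These form a ladder.

For $j\le r$, let $j'$ be the least multiple of $\lceil r/k\rceil$ that is at least $j$. There are at most $k$ different values of $j'$, and each is at most $2r$. Apply Lemma 10 with $h=h_j$ and $\rho=5^{j'-j}\le5^{r/k}$. Up to a known constant, each distance in the $j$th term of (9) becomes a sum of $\rho$ terms of the form

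$$\operatorname{dist}(y+\zeta,\ 2h_{j'}\mathbb Z)=\min_{z\in2h_{j'}\mathbb Z}\big[(y+\zeta-z)_+ +(z-\zeta-y)_+\big].$$

Here $y$ is $y_{j-1}$ or $y_j$, and $\zeta$ is a constant with $|\zeta|\le2h_{j'}$. Represent each such term by a new event $z$ of period $2h_{j'}$ and two arcs of weight 1.

The resulting timing system has at most $k$ periods greater than 1, and they are nested. It has at most $2r\cdot5^{r/k}$ clocked events. Its optimal cost is $\min\Phi$ plus a known constant. If the Partition instance has a solution, Lemma 9 gives an optimal vector whose coordinates have absolute value at most $U=4\cdot5^{2r}\Pi$.

Now apply Lemma 8. We obtain a unit-weight budgeting instance whose optimum reaches a known threshold if and only if the Partition instance has a solution. Its length and its construction time are $5^{r/k}(r+\log\Pi)^{O(1)}$.

For $k=r$, the reduction is polynomial and $K=2r$. This proves (a) and (b).

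For (c), put $\gamma=\lambda/3$ and fix $k\ge1/\gamma$. On Partition instances with $O(r)$-bit numbers, the length and the construction time are $O(8^{r/k})$. An $O(I^{\gamma k})$ algorithm would solve these instances in time $O(8^{\gamma r})=O(2^{\lambda r})$, contradicting ETH. ∎

### 5.3 Two Unrelated Periods

The ticks of one clock that fall shortly after a tick of another clock form a sparse set. By varying the tolerance, we obtain a whole ladder from only two clocks. We use the classical approximation properties of Fibonacci numbers. Continued fractions were used in a similar spirit by Nguyen and Pak [24] to prove hardness of short Presburger sentences.

Let $f_0=0$, $f_1=1$ and $f_{i+1}=f_i+f_{i-1}$. Let $M$ be the least multiple of 3 with $M\ge8r+4$ and $f_M\ge\Pi$. Put $p=f_M$, which is even, and $q=f_{M+1}$. Both have $O(r+\log\Pi)$ bits. Writing $i=8j+1$, define

$$h_j=\tfrac12pf_i\quad(j\le r+1),\qquad Z_j=\{z\in p\mathbb Z:\ z\bmod q<f_{M+2-i}\}\quad(j\le r). \tag{10}$$

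**Lemma 11** *The numbers and sets in (10) form a ladder.*

**Proof:** We have $h_1=17p\ge2\Pi$. Consider the lattice $\Lambda=\{(t,\rho)\in\mathbb Z^2:\rho\equiv pt \pmod q\}$ and the vectors

$$\mathbf v_i=\big(f_i,\ (-1)^{i-1}f_{M+1-i}\big),\qquad0\le i\le M+1 .$$

The vectors $\mathbf v_0=(0,-q)$ and $\mathbf v_1=(1,p)$ form a basis of $\Lambda$, and $\mathbf v_{i+1}=\mathbf v_i+\mathbf v_{i-1}$. So any two consecutive vectors form a basis.

Fix $j\le r$, and put $i=8j+1$ and $H=f_{M+2-i}$. Then $i$ is odd, $i\le M-3$, and

$$\mathbf v_i=(f_i,\ f_{M+1-i}),\qquad \mathbf v_{i-1}=(f_{i-1},\,-H).$$

For (A), two points of $Z_j$ at distance $pt>0$ give a vector $(t,\rho)\in\Lambda$ with $|\rho|<H$. Write it as $\mu\mathbf v_i+\nu\mathbf v_{i-1}$ with integers $\mu,\nu$, and suppose that $t<f_i$. If $\mu\ge1$, then $\nu\le-1$, and so $\rho\ge H$. If $\mu\le0$, then $\nu\ge1$, and so $\rho\le-H$. Both cases are impossible. Hence $pt\ge pf_i=2h_j$.

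For (B), the parallelogram spanned by $\mathbf v_{i+3}$ and $\mathbf v_{i+4}$ fits in a rectangle of width $f_{i+5}$ and height $f_{M-1-i}$. Every translate of this parallelogram contains a point of $\Lambda$. So for every real $t_0$, there is $(t,\rho)\in\Lambda$ with

$$t_0\le t\le t_0+f_{i+5},\qquad0\le\rho\le f_{M-1-i}.$$

As $M-i\ge3$, we have $\rho+f_{M+1-i}<f_{M-i}+f_{M+1-i}=H$. The lattice points $(t,\rho)$ and $(t,\rho)+\mathbf v_i$ therefore show that $pt$ and $p(t+f_i)$ belong to $Z_j$. They are $2h_j$ apart. They lie in $[pt_0,\ pt_0+h_{j+1}]$, because $f_{i+5}+f_i\le f_{i+6}\le f_{i+8}/2$. ∎

**Theorem 5** *Problem (1)–(5), with weights in binary, is NP-hard even if $l_v=0$ and $u_v=\infty$ for all $v$, and every period belongs to $\{1,p,q\}$ for two consecutive Fibonacci numbers $p,q$ given in the input.*

**Proof:** Use the ladder (10). For each of the two distances in the $j$th term of (9), create an event $z$ of period $p$ and an event $z'$ of period $q$. Represent the inequalities

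$$0\le z-z'\le f_{M+2-i}-1,\qquad i=8j+1,$$

by two arcs of weight $1+\sum_{j\le r}h_j$. They can be satisfied by a choice of $z'$ exactly when $z\in Z_j$. Add two unit arcs with total cost $|y_{j-1}-z|$ for the first distance, or $|y_j-h_j-z|$ for the second.

A clocked vector of cost at most $\sum_{j\le r}(h_j-\pi_j)$ violates none of the heavy arcs. By Lemmas 9 and 11, such a vector exists if and only if the Partition instance has a solution. In that case, its coordinates can be bounded in absolute value by $U=h_{r+1}+q$. Lemma 8 completes the reduction. ∎

### 5.4 Approximation for Arbitrary Periods

The instances in Theorems 4 and 5 have no upper bounds on the budgets. All such instances can be approximated to any relative accuracy.

**Theorem 6** *Suppose that $u_v=\infty$ for all $v$, and let the periods be arbitrary. For $0<\epsilon<1$, one can establish infeasibility or find a feasible schedule of value at least $(1-\epsilon)\mathrm{OPT}$, in time polynomial in the input length and $1/\epsilon$.*

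**Proof:** Without upper bounds, every constraint between two events bounds a topologically later event from below. A forward pass that puts each event on its earliest permitted tick either violates $T$, which proves infeasibility, or gives the least feasible schedule $x^-$. In the second case, a backward pass gives the greatest feasible schedule $x^+$. Put $\Delta_v=a_v^+-a_v^-$.

Fix $v$. Use $x^+$ for $a_v$ and for all events of proper descendants of $v$, and use $x^-$ elsewhere. The first set of events is closed under successors and $x^+\ge x^-$, so this schedule is feasible. It has $b_v\ge\Delta_v$. Hence

$$w_v\Delta_v\le\mathrm{OPT}\qquad\forall v\in V. \tag{11}$$

Let $J=\lceil n/\epsilon\rceil$. For each $v$ and each $j=0,\dots,J$, a forward pass gives the least feasible schedule $x^{v,j}$ with $a_v\ge a_v^-+j\Delta_v/J$. It exists because $x^+$ satisfies this condition. For each event $i$, let $Y_i$ list the times that $i$ takes in these $n(J+1)$ schedules.

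Let $x^*$ be an optimal schedule. For each $v$, let $j(v)\le J$ be the largest index whose condition $x^*$ satisfies. The schedule

$$x'=\bigvee_{v\in V}x^{v,j(v)}$$

is feasible, lies in $\prod_iY_i$, and satisfies $x'\le x^*$. Moreover, $a'_v\ge a_v^*-\Delta_v/J$ and $s'_v\le s_v^*$, so $b'_v\ge b_v^*-\Delta_v/J$. By (11), the value of $x'$ is at least $(1-n/J)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

By Corollary 1 and Lemma 6, the cost function of Lemma 1 can be minimized over $\prod_iY_i$ in polynomial time. The minimizer costs no more than $x'$. It is therefore feasible, and its value is at least that of $x'$. ∎

## 6 Application

Budgeting in pipelined datapaths is named as a future direction in [1], and budgeting has been combined with retiming in [25]. Theorem 2 lets us choose the pipeline stages and the budgets together, in several clock domains.

**Pipelined Delay Budgeting:** Each node $v$ is combinational and belongs to a clock domain of period $Q_v>1$. The integer times $s_v$ and $a_v$ satisfy (2)–(4). Several nodes may be chained within one cycle, but each node must fit in a single cycle of its own clock. As in the mixed-integer formulation of retiming [26], we introduce a variable for this cycle, namely its starting time $z_v$:

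$$z_v\in Q_v\mathbb Z,\qquad0\le z_v\le s_v,\qquad a_v\le z_v+Q_v .$$

An edge $e=(v,v')$ within a domain requires $z_v\le z_{v'}$. It carries $(z_{v'}-z_v)/Q_v$ registers, each of nonnegative integer cost $\kappa_e$. An edge between domains imposes only (3). The objective is $\sum_vw_vb_v$ minus the total register cost.

**Corollary 2** *If the periods $Q_v$ form $k$ tiers with spread $L$, pipelined delay budgeting can be solved exactly in the time of $(2Ln/k)^{O(k)}$ flow computations.*

**Proof:** Multiply the objective by $P_k$, and proceed as in Lemma 1. The events $s_v$ and $a_v$ have period 1, and the $n$ events $z_v$ are clocked. The registers on $e=(v,v')$ contribute the term $\kappa_e(P_k/Q_v)(z_{v'}-z_v)_+$. Give each inequality an arc of weight

$$1+P_kT\Big(\sum_vw_v+\sum_e\kappa_e\Big),$$

which exceeds the cost of every feasible solution. Then apply Theorem 2. ∎

For one domain, polynomial solvability also follows from [10].

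## 7 Conclusion and Future Work

Integer delay budgeting remains polynomially solvable when the single clock of [1] is replaced by any fixed number of nested clocks. The LP value is no longer attained, but an optimal schedule lies close to a relaxed optimum and can be recovered one tier at a time. Under ETH, the exponent of the running time cannot be improved by more than a constant factor. The contribution is theoretical: we report no experiments, and we do not speed up the single-clock case.

Three questions remain. The constants in the exponents of Theorems 3 and 4 do not match. Theorem 5 uses large weights, and we do not know the complexity of two unrelated periods with unit weights. Finally, Theorem 6 excludes upper bounds on the budgets, and we do not know whether an approximation scheme exists when they are present.
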